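# Identification in the Limit from Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's tell-tale condition decides which countable classes can be identified in the limit from positive examples. Li, Han, Jiang and Gao [NeurIPS 2026] found the corresponding condition, at every corruption budget, when the data are instances of the constraint $h(x)\neq h(y)$. For known budgets their identifier must be given a family of tell-tale sets, and they ask for an effective version. We extend their characterization to *every finite set of Boolean constraints*, again at every budget. The criterion is one inequality between the budget and two covering costs. We then prove a dichotomy. If the constraints pass a simple test on pairs of tuples, then at each budget one algorithm identifies every identifiable class using only membership queries to a listing of the class. If they fail the test, no such learner exists even for clean data. Contrastive pairs pass, so their characterization is effective, whereas positive examples and must-link pairs fail. For bags of size $r$ with a fixed nontrivial label proportion, the tell-tale threshold at budget $k$ is exactly $kr+1$. The earlier theorem is the case $r=2$.

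## 1 Introduction

Gold [1967] asked when a learner reading an endless stream of data can settle on the correct hypothesis. For positive examples and countable classes, the answer is due to Angluin [1980]: each hypothesis needs a finite *tell-tale* subset contained in none of its proper sub-hypotheses. She also found a computational gap. Tell-tales may exist, and membership may be decidable, although no computable learner succeeds.

Li et al. [2026a] replaced positive examples by unordered pairs with different labels. Their main theorem characterizes the identifiable classes when up to $k$ pairs are false (Theorem 3.4 below). Its proof relies on the fact that a pair has just two labelings, which are complementary. Other relational signals, such as must-link pairs, label proportions and odd-one-out judgments, fall outside it. Which classes can be identified from an arbitrary signal of this kind, and when can the learner manage without being told the tell-tales?

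**Identification from Boolean constraints.** Fix a finite set $\Lambda$ of Boolean relations. In each round the learner receives a relation $R\in\Lambda$ and a tuple of distinct points, with the claim that the target's labels on the tuple satisfy $R$. At most $k$ claims are false, and every positive point eventually appears. Positive examples correspond to $R=\{1\}$ and contrastive pairs to $R=\{01,10\}$.

### 1.1 Our main results

**(1) An exact characterization for every $\Lambda$.** Let $\varphi$ be any set, possibly outside the class. We define the cost $d_k(g,\varphi)$ of presenting $g$ and $\varphi$ together, and the further cost $c(f\mid g,\varphi)$ of covering a rival $f$. A countable class is identifiable at budget $k$ if and only if
$$d_k(g,\varphi)+c(f\mid g,\varphi)>k$$
for every member $g$, every $\varphi$, and every rival $f$ sufficiently close to $\varphi$ (Theorem 4.4). The inequality depends only on eight truncated cell sizes (Proposition 4.5). Proposition 4.9 treats unknown finite budgets.

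**(2) An effective tell-tale theorem.** We isolate a property of $\Lambda$ called *masking*. For masking $\Lambda$, the criterion becomes Angluin's condition, imposed on every set that shares a presentation with a member. Countability then follows from the condition. One algorithm identifies every class satisfying it, with $O(n^2)$ membership queries in round $n$ (Theorem 5.2). For contrastive pairs this answers open problem (iii) of Li et al. [2026a, Section 7] in the membership-query model.

**(3) A dichotomy.** If $\Lambda$ is not masking, no membership-query learner succeeds on all identifiable classes, even with clean data and unlimited computation (Theorem 5.3).

| Signal | Relation | Masking |
|---|---|---|
| contrastive pair | $\{01,10\}$ | yes |
| label-count bag | symmetric, with a nonconstant tuple | yes |
| odd one out of three | $\{001,110\}$ | yes |
| odd one out of four | $\{0001,1110\}$ | no |
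| must-link pair | $\{00,11\}$ | no |
| positive example | $\{1\}$ | no |

**(4) The threshold for bags.** Suppose each bag of $r$ points contains exactly $a$ positives, where $0<a<r$. Then proper sub-hypotheses must miss $kr+1$ points of a tell-tale, whatever $a$ is. If two or more such counts are allowed, the tell-tale requirement disappears and only pairwise confusion matters (Theorem 6.1).

### 1.2 Technical overview

**Identification: challenges replace tell-tales.** For general constraints it is not enough to wait for a fixed finite subset of a candidate (Example 4.6). Our learner instead lets rivals challenge the candidate. If the true target is challenged forever, the challengers accumulate at a set that we call a *shadow*. The key step is that, under our criterion, each target has only countably many shadows. This lets us assign each rival a finite set of points that must appear before it may challenge.

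**Effectivity: masking removes the waiting.** Challengers that converge to a shadow without lying inside it differ from it in both directions. Under masking, two such challengers share a presentation, which is impossible in an identifiable class. So no waiting sets are needed, and the remaining tests are finite. Without masking, an adversary can alter each rival beyond the points already queried while keeping the class identifiable.

## 2 Related Work

**Identification in the limit.** The closest work is Li et al. [2026a]. From it we take the coverage and corruption conventions, the use of cells and commonly valid observations, and the idea of passing to a limit of rivals. Our necessity proofs follow its Lemma C.4, a form of the locking argument of Blum and Blum [1975]. That paper already gives a computable learner for pairs at unknown budgets.

Limit learnability has abstract topological characterizations [Kelly, 1996, Baltag et al., 2016], and the rule "output the first unrefuted candidate" is standard there. Our contribution is the explicit criterion and the tests that realize it. Other extensions of Angluin's theorem concern lists [Charikar et al., 2026] and partial enumerations [Kleinberg and Wei, 2026]. Stephan [1997] studies a different model of noisy data.

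**Generation and query access.** Membership access to a listed class is the model of Angluin [1980] and of Kleinberg and Mullainathan [2024]. Fixing unqueried parts of a hypothesis late is a standard lower-bound device, used for identification by Angluin and for non-uniform generation by Charikar and Pabbaraju [2025]. Li et al. [2026b] characterize generation from positive data by finite witnesses.

**Learning from relational signals.** Our examples come from constrained clustering [Wagstaff et al., 2001], label proportions [Quadrianto et al., 2009] and multiple-instance learning [Carbonneau et al., 2018]. Classifying a problem over all Boolean constraint languages goes back to Schaefer [1978].

## 3 Preliminaries

**Setting.** Let $\mathcal X=\mathbb N=\{0,1,\dots\}$ and $[m]=\{0,\dots,m\}$. We identify a hypothesis with its set of positives and write $h(x)$ for its indicator. Two sets *agree on* $W$ if they have the same intersection with $W$.

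We write $f_n\to\varphi$ if, for each finite $W$, all but finitely many $f_n$ agree with $\varphi$ on $W$. By compactness of $\{0,1\}^{\mathcal X}$, every sequence of sets has a convergent subsequence. The set of limits of sequences from $\mathcal F$ is $\mathrm{cl}(\mathcal F)$. The *cells* of $(h_1,\dots,h_j)$ are the $2^j$ fibres, some possibly empty, of the map $x\mapsto(h_1(x),\dots,h_j(x))$.

**Definition 3.1 (Constraint language).** A *constraint language* $\Lambda$ is a finite set of relations $R\subseteq\{0,1\}^\ell$ with $1\le\ell\le r$, at least one of which contains a nonzero tuple. An *observation* is $o=(R;x_1,\dots,x_\ell)$, with $R\in\Lambda$ and distinct points $x_i$. Its *pattern* under $h$ is $h(o)=(h(x_1),\dots,h(x_\ell))$. It is *valid* for $h$ if $h(o)\in R$.

Let $\Delta(h)$ be the set of observations valid for $h$, and let $\Gamma(h_1,\dots,h_j)=\bigcap_i\Delta(h_i)$. We write $\mathrm V(E)$ for the set of points in an observation, set or sequence $E$, and say that $E$ *covers* the subsets of $\mathrm V(E)$. An *enumeration* of a nonempty set is an infinite sequence with that range. For a sequence $P$, let $\mathrm{viol}_h(P)$ count the positions whose observation lies outside $\Delta(h)$.

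**Definition 3.2 (Presentations and identification).** For $k\in\mathbb N$, a *$k$-presentation* of $h$ is an infinite sequence $P$ of observations that covers $h$ and has $\mathrm{viol}_h(P)\le k$. A *Fin-presentation* is a $k$-presentation for some $k\in\mathbb N$. For $k\in\mathbb N\cup\{\mathrm{Fin}\}$, we write $\mathcal H\in\mathsf{Id}_k(\Lambda)$ if some map from finite prefixes to $\mathcal H$ converges to $h$ on every $k$-presentation of every $h\in\mathcal H$. Two sets are *$k$-confusable* if they have a common $k$-presentation.

Throughout, $\mathcal H$ is nonempty and each member has a $0$-presentation. For contrastive pairs this says $\varnothing\ne h\ne\mathcal X$. An identifiable class is countable, since there are countably many prefixes. For a symmetric relation the adversary chooses the order of the points, so observations are in effect unordered.

**Definition 3.3 (Query identifiers).** A *listing* of $\mathcal H$ is a sequence $(h_i)_{i\in\mathbb N}$ with range $\mathcal H$. A *query identifier* is a deterministic procedure, not necessarily computable, that reads a prefix, adaptively asks finitely many questions "$x\in h_i$?", and outputs an index. It *succeeds* on the listing at budget $k$ if, on every $k$-presentation of a member, it converges to an index of that member. It is *universal for $(\Lambda,k)$* if it succeeds on every listing of every class in $\mathsf{Id}_k(\Lambda)$.

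The following theorem is used only for comparison.

**Theorem 3.4 (Li et al. [2026a, Theorems 6.9 and 6.10]).** *Let $\Lambda=\{\{01,10\}\}$ and $k\in\mathbb N$. A countable $\mathcal H$ lies in $\mathsf{Id}_k(\Lambda)$ exactly when both of the following hold.*

1. *Incomparable members have union $\mathcal X$ and at least $2k+1$ common points. Equivalently, they are not $k$-confusable.*
2. *Each $g\in\mathcal H$ has a finite $T_g\subseteq g$ with $|T_g\setminus f|\ge 2k+1$ for all members $f\subsetneq g$.*

*The characterization also holds for $k=\mathrm{Fin}$, with $\infty$ in place of $2k+1$.*

## 4 Identification: Covering Costs and Shadows

Fix $\Lambda$, and let $k\in\mathbb N$ unless stated otherwise. Omitted proofs are in Appendix A.

### 4.1 Free cells and two costs

**Lemma 4.1 (Exchange).** *Let $o\in\Gamma(h_1,\dots,h_j)$ contain a point $z$, and let $x$ lie in the cell of $z$. Then $x$ lies in some $o'\in\Gamma(h_1,\dots,h_j)$ with $\mathrm V(o')\subseteq\mathrm V(o)\cup\{x\}$.*

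*Proof.* If $x\in\mathrm V(o)$, take $o'=o$. Otherwise replace $z$ by $x$, which changes no pattern. □

Thus a cell that meets $\mathrm V(\Gamma(h_1,\dots,h_j))$ is contained in it. We call such a cell *free*.

**Lemma 4.2 (Presentations of a rival).** *Suppose $f$ and $g$ are not $k$-confusable, and $P$ is a $k$-presentation of $f$ with $\mathrm{viol}_g(P)\le k$. Then $P$ does not cover $g\setminus f$, and no observation in $\Gamma(g,f)$ meets $g\setminus f$.*

*Proof.* If $P$ covered $g\setminus f$, it would present both sets. If $g\setminus f$ were free, interleaving $P$ with an enumeration of $\Gamma(g,f)$ would present both. □

**Definition 4.3 (Covering costs).** For $g,\varphi,f\subseteq\mathcal X$, with $\min\varnothing=\infty$, let
$$d_k(g,\varphi)=\min\{\mathrm{viol}_\varphi(P):P\text{ is a $k$-presentation of $g$ that covers }\varphi\},$$
$$c(f\mid g,\varphi)=\min\{|E\setminus\Delta(f)|:E\subseteq\Gamma(g,\varphi)\text{ covers }f\setminus\varphi\}.$$
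The set $E$ may be empty or infinite.

So $d_k(g,\varphi)\le k$ means that $g$ and $\varphi$ are $k$-confusable. Also, $c(f\mid g,\varphi)=0$ if $f\subseteq\varphi$, or if $f\setminus\varphi$ is a free cell of $(g,\varphi,f)$.

### 4.2 Exact characterization

**Theorem 4.4 (Identification from any constraint language).** *A countable class $\mathcal H$ lies in $\mathsf{Id}_k(\Lambda)$ if and only if, for every $g\in\mathcal H$ and every $\varphi\subseteq\mathcal X$, there is a finite set $W(g,\varphi)$ such that*
$$d_k(g,\varphi)+c(f\mid g,\varphi)>k\tag{$\star$}$$
*for all $f\in\mathcal H\setminus\{g\}$ that agree with $\varphi$ on $W(g,\varphi)$.*

We refer to the whole condition as $(\star)$. It is vacuous for $\varphi\notin\mathrm{cl}(\mathcal H\setminus\{g\})$. Taking $\varphi=f$ shows that it forbids two distinct $k$-confusable members, and for a finite class it says nothing more. For positive examples and $k=0$, both costs vanish exactly when $f\subseteq\varphi=g$, so $(\star)$ is Angluin's condition.

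**Proposition 4.5 (The inequality is a finite test).** *Given $\Lambda$ and $k$, the inequality in $(\star)$ is decidable from the eight cell sizes of $(g,\varphi,f)$, each truncated at $(2k+1)r$.*

**Example 4.6 (Fixed tell-tales do not suffice).** Let $\Lambda=\{\{000,111\}\}$ and $k=0$. Let $\mathcal H$ consist of the even numbers $g$ and the sets $f_n=(g\setminus\{2n\})\cup\{1,3,2n+5\}$.

The only accumulation point of $\mathcal H$ is $g\cup\{1,3\}$, which is not a member. Any two distinct sets in $\mathrm{cl}(\mathcal H)$ have a difference cell of size one or two. Such a cell is not free, because a commonly valid triple lies within one cell. Hence $(\star)$ holds.

However, each $f_n$ has a presentation inside $\Delta(g)$, and each finite $T\subseteq g$ lies in almost all $f_n$. So no rule of the form "output the first consistent hypothesis whose fixed finite subset has appeared" identifies $\mathcal H$.

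### 4.3 The challenge identifier

Fix a listing of $\mathcal H$ and finite *waiting sets* $N(g,f)\subseteq f$ for $g,f\in\mathcal H$. On a stream $P$, say that $f$ *challenges $g$ at level $m$ and time $t\ge m$* if:

- (C1) $\mathrm{viol}_f(P_{\le t})\le k$;
- (C2) $P_{\le t}$ covers $(f\cap[m])\cup N(g,f)$;
- (C3) no observation of $P_{\le t}$ lies in $\Gamma(g,f)$ and meets $g\setminus f$;
- (C4) $P_{\le t}$ does not cover $(g\setminus f)\cap[t]$.

**Algorithm 1.** Order $\mathbb N^2$ by the Cantor enumeration. In round $n$, call $(i,m)$ *refuted* if $\mathrm{viol}_{h_i}(P_{\le n})>k$, or if some $h_j$ with $j\le n$ challenges $h_i$ at level $m$ and some time $t\le n$. Among the first $n$ pairs, take the first unrefuted $(i,m)$ and output $i$. If there is none, output $0$.

Call $\varphi$ a *shadow* of $g$ if $\varphi\in\mathrm{cl}(\mathcal H\setminus\{g\})$ and $g,\varphi$ have a common $k$-presentation in which no observation from $\Gamma(g,\varphi)$ meets $g\setminus\varphi$. Such a presentation has at most $2k$ positions outside $\Gamma(g,\varphi)$. These cover $g\setminus\varphi$, which is therefore finite.

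**Lemma 4.7 (Failure produces a shadow).** *Suppose no two distinct members are $k$-confusable, and Algorithm 1 fails on a $k$-presentation $P$ of $g\in\mathcal H$. Then there are $f_n\in\mathcal H\setminus\{g\}$ that challenge $g$ at levels $m_n\to\infty$ and times $t_n\ge m_n$, and that converge to a shadow $\varphi$ of $g$ witnessed by $P$.*

**Lemma 4.8 (Countably many shadows).** *Under $(\star)$, every member has countably many shadows.*

*Proof sketch of Theorem 4.4.* If $(\star)$ fails at $(g,\varphi)$, the adversary spends the joint cost once. It then imitates rivals ever closer to $\varphi$, using only observations valid for both $g$ and $\varphi$. Conversely, list the shadows $\varphi_i$ of $g$. Make the $j$th rival $f$ wait for up to $kr+1$ points of each $f\setminus\varphi_i$ with $i\le j$. A late challenger in Lemma 4.7 then violates $(\star)$. The full proof is in Appendix A. □

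### 4.4 Unknown budgets

For unknown budgets the problem is simpler, and only pairs of hypotheses matter.

**Proposition 4.9 (Unknown budgets).** *A countable $\mathcal H$ lies in $\mathsf{Id}_{\mathrm{Fin}}(\Lambda)$ if and only if, for all distinct $f,g\in\mathcal H$, either $\Gamma(f,g)=\varnothing$ or $f\setminus\mathrm V(\Gamma(f,g))$ is infinite. There is a computable universal query identifier for $(\Lambda,\mathrm{Fin})$.*

## 5 Effectivity: A Dichotomy for Constraint Languages

With empty waiting sets, Algorithm 1 is computable. In round $n$ it queries only indices in $[n]$ and points in $[n]\cup\mathrm V(P_{\le n})$, so it asks $O(rn^2)$ questions. This section determines when such a learner can be universal. Omitted proofs are in Appendix B.

**Definition 5.1 (Masking).** For tuples $u,v$ of equal length, let $u\setminus v=\{i:u_i=1,\ v_i=0\}$. A language $\Lambda$ is *masking* if both of the following hold:

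- (M1) some $R\in\Lambda$ contains $u,v$ with $|u\setminus v|=1$;
- (M2) some $R\in\Lambda$ contains $u\ne v$ with $|u\setminus v|\le2$ and $|v\setminus u|\le2$.

A symmetric relation with a nonconstant tuple satisfies both, by swapping a $0$ and a $1$.

**Theorem 5.2 (Effective tell-tale theorem).** *Let $\Lambda$ be masking and $k\in\mathbb N$. For a class $\mathcal H$ of any cardinality, the following are equivalent.*

1. *$\mathcal H\in\mathsf{Id}_k(\Lambda)$.*
2. *For every $g\in\mathcal H$ and every set $\varphi$ that is $k$-confusable with $g$, there is a finite $T\subseteq\varphi$ such that no $f\in\mathcal H\setminus\{g\}$ satisfies $T\subseteq f\subseteq\varphi$.*
3. *$\mathcal H$ is countable, and Algorithm 1 with empty waiting sets succeeds on every listing of $\mathcal H$.*

In particular, a class with uniformly decidable membership that satisfies the conditions of Theorem 3.4 has a computable identifier. Angluin's computational gap does not occur for contrastive pairs.

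**Theorem 5.3 (Dichotomy).** *For every constraint language $\Lambda$, the following are equivalent.*

1. *$\Lambda$ is masking.*
2. *For every $k\in\mathbb N$ there is a computable universal query identifier for $(\Lambda,k)$.*
3. *There is a universal query identifier for $(\Lambda,0)$, computable or not.*

*Proof sketch.* Only (3)⇒(1) needs a new argument. The adversary lists $g\setminus\{b\}$ and presents it until the learner names it. It then adds an unqueried point to that hypothesis, possibly removes an unqueried tail, and repeats. The failure of (M1) or (M2) keeps the resulting class identifiable. The full proof is in Appendix B. □

**Example 5.4 (The cost $c$ is needed in general).** Take must-link pairs and $k=0$. Let $\mathcal H$ consist of the even numbers $g$ and the sets $f_n=(g\setminus\{2n\})\cup\{x>2n:x\text{ odd}\}$.

Any two members have a singleton difference, so they are not confusable. The only accumulation point is $g$, and no $f_n$ lies inside $g$. Thus condition (2) of Theorem 5.2 holds. But pairs inside $f_n\setminus g$ are valid for both sets, so $d_0(g,g)+c(f_n\mid g,g)=0$. By Theorem 4.4, the class is not identifiable.

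## 6 Bags: The Exact Tell-Tale Threshold

Let $r\ge2$ and $\varnothing\ne S\subseteq\{1,\dots,r-1\}$. Let $\Lambda_S$ consist of the single relation $\{u\in\{0,1\}^r:\sum_iu_i\in S\}$. Its observations are *bags*. This language is masking, so Algorithm 1 attains the characterization below.

**Theorem 6.1 (Label-count bags).** *For $k\in\mathbb N$, a class $\mathcal H$ lies in $\mathsf{Id}_k(\Lambda_S)$ if and only if both of the following hold.*

- (I) *No two distinct members are $k$-confusable.*
- (II) *If $|S|=1$, each $g\in\mathcal H$ has a finite $T_g\subseteq g$ with $|T_g\setminus f|\ge kr+1$ for all members $f\subsetneq g$.*

*When $|S|=1$, it suffices to check* (I) *for incomparable members.*

The proof is in Appendix C. Setting $r=2$ gives the characterization in Theorem 3.4 at known budgets, with no countability assumption.

**Corollary 6.2 (Exactly one positive).** *A class lies in $\mathsf{Id}_0(\Lambda_{\{1\}})$ if and only if it satisfies Angluin's condition and any two incomparable members have either fewer than $r-2$ common negatives, or exactly $r-2$ common negatives and a common positive.*

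*Proof.* A bag valid for two incomparable sets has one of two forms. It consists of a common positive and $r-1$ common negatives, or of one point from each difference and $r-2$ common negatives. So the sets are $0$-confusable exactly when they have at least $r-1$ common negatives, or exactly $r-2$ and no common positive. Now apply Theorem 6.1. □

## 7 Conclusion

Identification from any finite set of Boolean constraints is governed by one cost inequality. The masking property decides whether a membership-query learner attains this characterization at all known budgets.

Three questions remain. *(i)* Our lower bound is at budget zero, and we have not classified the non-masking languages at a fixed positive budget. *(ii)* We have not treated the closure-membership and ERM oracles also proposed by Li et al. [2026a]. *(iii)* The proof of Lemma 4.8 uses binary labels, and we do not know its analogue for larger label sets.

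# Appendix

## A Omitted Proofs from Section 4

**Lemma A.1 (Transfer).** *Let $\sigma Q$ cover $\varphi$, where $\sigma$ is finite and $Q$ is an infinite sequence in $\Gamma(g,\varphi)$. There is a finite $W_0\supseteq\mathrm V(\sigma)$ such that every $f$ agreeing with $\varphi$ on $W_0$ satisfies*
$$\Gamma(g,\varphi,f)\ne\varnothing\qquad\text{and}\qquad f\cap\varphi\subseteq\mathrm V(\sigma)\cup\mathrm V(\Gamma(g,\varphi,f)).$$

*Proof.* Put into $W_0$ the points of $\sigma$ and of the first observation of $Q$. For each of the cells $\varphi\cap g$ and $\varphi\setminus g$ that $Q$ meets, add the points of one observation of $Q$ meeting it.

Let $f$ agree with $\varphi$ on $W_0$. The first observation of $Q$ lies in $\Gamma(g,\varphi,f)$. Any $x\in(f\cap\varphi)\setminus\mathrm V(\sigma)$ occurs in $Q$. By Lemma 4.1, $x$ lies in some $o\in\Gamma(g,\varphi)$ with $\mathrm V(o)\subseteq W_0\cup\{x\}$. The sets $f$ and $\varphi$ agree there, so $o\in\Delta(f)$. □

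**Proof of Lemma 4.7.** Consider a pair $(i,m)$ with $h_i\ne g$. If $\mathrm{viol}_{h_i}(P)>k$, it is eventually refuted. Otherwise $g$ challenges $h_i$ at level $m$ at all large times: (C1) and (C2) hold because $P$ presents $g$, and (C3) and (C4) follow from Lemma 4.2. So this pair is also eventually refuted.

Refutation is permanent. If some pair were never refuted, the algorithm would converge to the first such pair, and its index would name $g$. Hence $g$ is challenged at every level. By (C4), the challengers differ from $g$. Choose a convergent subsequence $f_n\to\varphi$ of challengers, with levels $m_n\to\infty$ and times $t_n\ge m_n$.

Fix $s$. For large $n$ we have $t_n\ge s$, and $f_n$ agrees with $\varphi$ on $\mathrm V(P_{\le s})$. By (C1), $\mathrm{viol}_\varphi(P_{\le s})\le k$. By (C3), no observation of $P_{\le s}$ lies in $\Gamma(g,\varphi)$ and meets $g\setminus\varphi$. Finally, each $x\in\varphi$ lies in $f_n\cap[m_n]$ for large $n$, so it occurs in $P$ by (C2). Since $s$ was arbitrary, $P$ witnesses that $\varphi$ is a shadow. □

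**Proof of Lemma 4.8.** Fix $g\in\mathcal H$. Every shadow has $g\setminus\varphi$ finite, so only countably many have $\varphi\setminus g$ finite.

Let $\varphi$ be a shadow with $\varphi\setminus g$ infinite. Its witnessing presentation has finitely many positions outside $\Gamma(g,\varphi)$. It therefore contains some $o\in\Gamma(g,\varphi)$ that meets $\varphi\setminus g$, and by definition $o$ avoids $g\setminus\varphi$. Put
$$W_\varphi=W(g,\varphi)\cup\mathrm V(o)\cup(g\setminus\varphi).$$

*Claim.* Every $f\in\mathcal H\setminus\{g\}$ that agrees with $\varphi$ on $W_\varphi$ has $|f\setminus\varphi|<r$.

The set $f\setminus\varphi$ avoids $W_\varphi$. Hence it avoids $\mathrm V(o)$ and $g$, and it is a single cell of $(g,\varphi,f)$. Suppose it has at least $r$ points. Form $o'$ by replacing the points of $o$ in $\varphi\setminus g$ with distinct points of $f\setminus\varphi$. All three sets agree on the points that were kept, so
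$$g(o')=\varphi(o')=g(o),\qquad f(o')=\varphi(o).$$
Thus $o'\in\Gamma(g,\varphi,f)$, the cell $f\setminus\varphi$ is free, and $c(f\mid g,\varphi)=0$. Since $d_k(g,\varphi)\le k$, this contradicts $(\star)$ and proves the claim.

The bound passes to limits: every $\psi\in\mathrm{cl}(\mathcal H\setminus\{g\})$ agreeing with $\varphi$ on $W_\varphi$ has $|\psi\setminus\varphi|<r$. Give $\varphi$ the signature $(W_\varphi,\varphi\cap W_\varphi)$. For two shadows with the same signature the bound applies in both directions, so they differ in finitely many points. There are countably many signatures, and each set has countably many finite variants. □

**Proof of Theorem 4.4.** *Necessity.* Let $I$ identify $\mathcal H$, and suppose $(\star)$ fails at $(g,\varphi)$. Then $d:=d_k(g,\varphi)\le k$. Write a stream attaining $d$ as $\sigma_0Q$, with $\sigma_0$ finite and $Q=(q_1,q_2,\dots)$ in $\Gamma(g,\varphi)$. Take $W_0$ from Lemma A.1.

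Suppose $\sigma_i$ consists of $\sigma_0$ followed by finitely many observations from $\Gamma(g,\varphi)$. Choose $f\in\mathcal H\setminus\{g\}$ that agrees with $\varphi$ on $W_0\cup\mathrm V(\sigma_i)$ and has $c(f\mid g,\varphi)\le k-d$. Let $E$ attain this cost.

Continue $\sigma_i$ with the members of $E\setminus\Delta(f)$, once each, and then with an enumeration of $\Gamma(g,\varphi,f)$. This stream contains all of $E$, so it covers $f\setminus\varphi$. It covers $f\cap\varphi$ by Lemma A.1. Since $\mathrm{viol}_f(\sigma_i)=\mathrm{viol}_\varphi(\sigma_i)=d$, it is a $k$-presentation of $f$. So $I$ outputs $f$ on some prefix $\rho_i$ longer than $\sigma_i$. Put $\sigma_{i+1}=\rho_iq_{i+1}$.

The limit of the $\sigma_i$ lies in $\Gamma(g,\varphi)$ after $\sigma_0$ and contains every $q_i$. It is therefore a $k$-presentation of $g$ on which $I$ errs infinitely often, a contradiction.

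*Sufficiency.* Assume $(\star)$, so that distinct members are not $k$-confusable. Fix a listing of $\mathcal H$. For each $g$, use Lemma 4.8 to list its shadows as $\varphi_0,\varphi_1,\dots$; this list may be finite or empty. If $f$ has least index $j$, let $N(g,f)$ consist, for each listed $\varphi_i$ with $i\le j$, of the $kr+1$ least points of $f\setminus\varphi_i$, or all of them if there are fewer.

Suppose Algorithm 1 fails on a $k$-presentation $P$ of $g$. Take $f_n$, $t_n$ and $\varphi=\varphi_i$ from Lemma 4.7. Since $\varphi$ is confusable with $g$, no $f_n$ equals $\varphi$. Each member therefore occurs only finitely often among the $f_n$, and their least indices tend to infinity.

Let $\sigma$ be a prefix of $P$ containing all positions outside $\Gamma(g,\varphi)$. Then $g\setminus\varphi\subseteq\mathrm V(\sigma)$. Choose $n$ so large that $t_n\ge|\sigma|$, and that $f=f_n$ has least index at least $i$ and agrees with $\varphi$ on $W(g,\varphi)\cup\mathrm V(\sigma)$. Then $f\setminus\varphi$ avoids $\mathrm V(\sigma)$ and $g$, so it is a single cell of $(g,\varphi,f)$.

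Let $E\subseteq\Gamma(g,\varphi)$ be the set of observations at positions $|\sigma|+1,\dots,t_n$. By (C1),
$$|E\setminus\Delta(f)|\le k-\mathrm{viol}_f(\sigma)=k-\mathrm{viol}_\varphi(P)\le k-d_k(g,\varphi).$$

If $|f\setminus\varphi|\le kr$, then $E$ covers $f\setminus\varphi$ by (C2), so $c(f\mid g,\varphi)\le k-d_k(g,\varphi)$.

Otherwise $E$ covers at least $kr+1$ points of $f\setminus\varphi$, while $E\setminus\Delta(f)$ covers at most $kr$. So the cell is free and $c(f\mid g,\varphi)=0$.

Both cases contradict $(\star)$. □

**Proof of Proposition 4.5.** Let $j\le k$. We use two equivalences.

- $d_k(g,\varphi)\le j$ exactly when $\Gamma(g,\varphi)\neq\varnothing$ and some sequence of at most $2k$ observations, with at most $k$ violations of $g$ and at most $j$ of $\varphi$, covers the non-free cells of $(g,\varphi)$ inside $g\cup\varphi$.
- $c(f\mid g,\varphi)\le j$ exactly when at most $j$ observations from $\Gamma(g,\varphi)$ cover the non-free cells of $(g,\varphi,f)$ inside $f\setminus\varphi$.

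In each case, the forward direction discards the commonly valid observations and the reverse direction adds all of them.

Freeness and nonemptiness of $\Gamma$ are witnessed by at most $r$ points. The covers above use at most $2kr$ points. Validity depends only on the cells of the points used. Each test is therefore a finite search, which needs the exact size of a cell only when that size is below $(2k+1)r$. The truncated cell sizes of $(g,\varphi)$ are determined by those of $(g,\varphi,f)$. □

**Proof of Proposition 4.9.** Assume the condition. In round $n$, output the least $i\le n$ minimizing $i+\mathrm{viol}_{h_i}(P_{\le n})$. Let $P$ be a Fin-presentation of $f$. For each member $g\ne f$, infinitely many positions lie outside $\Gamma(f,g)$, so $\mathrm{viol}_g(P)=\infty$. The score of the least index of $f$ is bounded, so only finitely many indices compete with it. Those naming other sets have diverging scores, and the other indices of $f$ have larger scores. The output therefore converges correctly.

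Conversely, suppose $f\neq g$ are members, $\Gamma(f,g)\ne\varnothing$, and $f\setminus\mathrm V(\Gamma(f,g))$ is finite. Cover this finite set by a finite sequence $\sigma_0$. Any finite extension of $\sigma_0$, followed by an enumeration of $\Gamma(f,g)$, is a Fin-presentation of $f$. Given an identifier, repeatedly follow such an enumeration until it outputs $f$, and then append the next term of a fixed $0$-presentation of $g$. The limit is a Fin-presentation of $g$ on which the identifier fails. □

## B Omitted Proofs from Section 5

**Lemma B.1 (Masking forces confusion).** *Let $\Lambda$ be masking, and let $f,f'$ have at least $r$ common positives and $r$ common negatives. They are $0$-confusable in each of the following cases:*

- (a) *both $f\setminus f'$ and $f'\setminus f$ have at least two points;*
- (b) *both differences are nonempty, and one has at least $r$ points.*

*Proof.* Let $u,v\in R\in\Lambda$ satisfy $|u\setminus v|\le|f\setminus f'|$ and $|v\setminus u|\le|f'\setminus f|$. Choosing points cell by cell gives an observation with pattern $u$ under $f$ and $v$ under $f'$. We say it *realizes* $(u,v)$. Realizing $(w,w)$ for a nonzero tuple $w$ shows that $f\cap f'$ is free.

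In case (a), take $u,v$ from (M2) and realize both $(u,v)$ and $(v,u)$. Both differences are then free.

In case (b), assume by symmetry that $|f'\setminus f|\ge r$, and take $u,v$ from (M1). Realizing $(u,v)$ frees $f\setminus f'$. It also frees $f'\setminus f$ unless $v\setminus u=\varnothing$. In that case $(v,u)$ can be realized, and it frees $f'\setminus f$.

In both cases, an enumeration of $\Gamma(f,f')$ presents both sets. □

**Proof of Theorem 5.2.** (3)⇒(1) is immediate.

(1)⇒(2). The class is countable, so Theorem 4.4 applies. Take $T=W(g,\varphi)\cap\varphi$. A member $f\ne g$ with $T\subseteq f\subseteq\varphi$ agrees with $\varphi$ on $W(g,\varphi)$ and has $c(f\mid g,\varphi)=0$. Since $d_k(g,\varphi)\le k$, this would violate $(\star)$.

(2)⇒(3). Taking $\varphi$ to be another member shows that distinct members are not $k$-confusable. In particular, they are not $0$-confusable.

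*Countability.* There are countably many finite or cofinite sets. For any other member $g$, apply (2) with $\varphi=g$, and enlarge the resulting set $T_g$ within $g$ to at least $r$ points. Also choose a set $D_g$ of $r$ negatives of $g$. Two distinct members with the same pair $(T_g,D_g)$ are incomparable, by the choice of $T_g$. By Lemma B.1(b), they differ in finitely many points. There are countably many such pairs, so $\mathcal H$ is countable.

*Success.* Suppose the algorithm fails on a $k$-presentation $P$ of $g$, and take $f_n\to\varphi$ and $t_n$ from Lemma 4.7. The set $T$ given by (2) for $(g,\varphi)$ lies in $f_n$ for large $n$. So for large $n$ there is a point $e_n\in f_n\setminus\varphi$, and convergence gives $e_n\to\infty$.

By (C4), some $b_n\in g\setminus f_n$ is unseen at time $t_n$. Since $P$ covers $g$ and $t_n\to\infty$, we have $b_n\to\infty$. Since $g\setminus\varphi$ is finite, $b_n\in\varphi\setminus f_n$ for large $n$.

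Thus $\varphi$ and its complement are infinite. Discard finitely many terms, so that $b_n$ and $e_n$ have these properties for every $n$, and all the $f_n$ share $r$ positives and $r$ negatives. Fix $n$ and let $Z=f_n\triangle\varphi$, which contains $b_n$ and $e_n$.

If $Z$ is infinite, choose $n'$ such that $f_{n'}$ agrees with $\varphi$ on $2r$ points of $Z$, including $b_n$ and $e_n$. Then Lemma B.1(b) applies to $f_n$ and $f_{n'}$.

If $Z$ is finite, choose $n'$ such that $f_{n'}$ agrees with $\varphi$ on $Z$. Then $b_{n'},e_{n'}\notin Z$, so
$$\{e_n,b_{n'}\}\subseteq f_n\setminus f_{n'},\qquad\{b_n,e_{n'}\}\subseteq f_{n'}\setminus f_n,$$
and these four points are distinct. Lemma B.1(a) applies.

Either way two distinct members are confusable, a contradiction. □

**Proof of Theorem 5.3.** Theorem 5.2 gives (1)⇒(2), and (2)⇒(3) is immediate. Suppose $\Lambda$ is not masking and $I$ is universal for $(\Lambda,0)$.

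*Setup.* Let $g$ be the even numbers. Using a nonzero tuple, choose $o\in\Delta(g)$ containing an even point. For each even $x$, Lemma 4.1 gives an observation $o_x\in\Delta(g)$ containing $x$, with points in $\mathrm V(o)\cup\{x\}$. Every hypothesis built below agrees with $g$ on $\mathrm V(o)$, so it has a $0$-presentation by the same lemma.

Start with $g$ at every index of the listing. Let $\sigma_0$ be empty, and let $N_0$ be an even number larger than all points of $o$.

*Stage $n\ge1$.* We have a finite sequence $\sigma_{n-1}$ of observations $o_x$, all of whose points are below the even number $N_{n-1}$. Let $b_n=N_{n-1}$, and put $f_n'=g\setminus\{b_n\}$ at index $b_n$. The current class is $\{g,f_1,\dots,f_{n-1},f'_n\}$. We check below that no two of its members are $0$-confusable, so it is identifiable by Theorem 4.4.

Continue $\sigma_{n-1}$ with the observations $o_x$ for $x\in f'_n$. This is a $0$-presentation of $f'_n$. So, with the current listing, $I$ outputs $b_n$ on some prefix $\rho_n$ longer than $\sigma_{n-1}$. Put $\sigma_n=\rho_no_{2(n-1)}$.

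Choose an even $N_n>N_{n-1}$ larger than every point of $\sigma_n$ and every point and index queried by $I$ on input $\rho_n$. Let $e_n=N_n+1$. Replace the entry at index $b_n$ by
$$f_n=\begin{cases}f'_n\cup\{e_n\}&\text{if (M2) fails},\\ \{x\in f'_n:x<N_n\}\cup\{e_n\}&\text{otherwise, so that (M1) fails.}\end{cases}$$

*No two members are confusable.* If (M2) fails, any two of the sets involved differ by at most two points in each direction. No commonly valid observation can then meet their symmetric difference.

In the other case, for $j<n$,
$$f_j\setminus f'_n=f_j\setminus f_n=\{e_j\},\qquad f_n\setminus g=\{e_n\},\qquad g\setminus f'_n=\{b_n\}.$$
Since (M1) fails, a singleton difference lies in no commonly valid observation.

This covers all intermediate classes and the final class $\mathcal H=\{g,f_1,f_2,\dots\}$. In both cases, it also shows that no observation in $\Gamma(g,f_n)$ contains $e_n$.

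*The final class is identifiable.* Since $f_n$ agrees with $g$ below $N_{n-1}$, we have $f_n\to g$. We check $(\star)$ for a member $h$ and a set $\varphi$.

- If $\varphi\ne g$, choose $W$ on which no member other than $\varphi$ agrees with $\varphi$. The only possible rival is $\varphi$ itself, and in that case $d_0(h,\varphi)>0$.
- If $\varphi=g\ne h$, then $d_0(h,g)>0$.
- If $\varphi=g=h$, then $c(f_n\mid g,g)\ge1$ for every $n$, because $e_n$ must be covered.

Hence $\mathcal H\in\mathsf{Id}_0(\Lambda)$.

*The identifier fails.* Every change made after running $I$ on $\rho_n$ concerns a point or an index that is at least $N_n$. With the final listing, $I$ therefore receives the same answers on $\rho_n$ and outputs $b_n$, which is an index of $f_n\ne g$. The limit of the $\sigma_n$ is a $0$-presentation of $g$ having every $\rho_n$ as a prefix. This contradicts universality. □

## C Omitted Proofs from Section 6

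**Lemma C.1 (Two facts about bags).** *Let $\Lambda=\Lambda_S$.*

- (a) *Two sets that agree on a bag valid for them are comparable or $0$-confusable.*
- (b) *Let $S=\{a\}$ and $\varphi\subseteq g$, with $|\varphi|\ge a$ and $|\mathcal X\setminus g|\ge r-a$. Then $g$ and $\varphi$ are $k$-confusable if and only if $|g\setminus\varphi|\le kr$.*

*Proof.* (a) The bag contains a common positive and a common negative, so the intersection of the two sets is free. If the sets are incomparable, replace these two points by one point from each difference. Both counts are unchanged, so both differences are free.

(b) A bag with $j\ge1$ points of $g\setminus\varphi$ violates at least one of the two sets. If it is valid for $g$, then $j\le a$. If it is valid for $\varphi$, then $j\le r-a$. In all cases,
$$j\le a\cdot\mathbf 1[\text{it violates }\varphi]+(r-a)\cdot\mathbf 1[\text{it violates }g].$$
Summing over a common $k$-presentation gives $|g\setminus\varphi|\le kr$.

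Conversely, split $g\setminus\varphi$ into at most $k$ groups of size at most $a$ and at most $k$ groups of size at most $r-a$. Fix a bag with $a$ points in $\varphi$ and $r-a$ outside $g$. Substituting a group of the first kind for equally many positives gives a bag valid for $g$. Substituting a group of the second kind for equally many negatives gives a bag valid for $\varphi$. List these bags, and then enumerate $\Gamma(g,\varphi)$, which covers the free cell $\varphi$. □

**Proof of Theorem 6.1.** When $|S|=1$, Lemma C.1(b) shows that (II) implies (I) for nested members. This proves the last sentence of the theorem.

*Necessity.* Condition (I) is clear. Let $S=\{a\}$, and suppose (II) fails at $g$. Choose members $f_n\subsetneq g$ with $|(g\cap[n])\setminus f_n|\le kr$, and pass to a subsequence converging to a set $\varphi$. Then $\varphi\subseteq g$ and $|g\setminus\varphi|\le kr$.

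By (I) and Lemma C.1(b), $|g\setminus f_n|>kr$ for all $n$. Hence $g$ and $\varphi$ are infinite, and $\varphi\not\subseteq f_n$. The same lemma shows that $\varphi$ is $k$-confusable with $g$.

Fix a bag with $a$ points in $\varphi$ and $r-a$ outside $g$. For large $n$ the $f_n$ agree with $\varphi$ on this bag, so they are pairwise comparable by (I) and Lemma C.1(a). Each of them is then comparable with their limit, so $f_n\subseteq\varphi$. Every finite subset of $\varphi$ lies in some such $f_n$. Thus condition (2) of Theorem 5.2 fails, a contradiction.

*Sufficiency.* Assume (I) and (II), and suppose condition (2) of Theorem 5.2 fails at $(g,\varphi)$. Choose $f_n\in\mathcal H\setminus\{g\}$ with $\varphi\cap[n]\subseteq f_n\subseteq\varphi$, so that $f_n\to\varphi$. Write a common $k$-presentation of $g$ and $\varphi$ as $\sigma Q$, with $Q$ in $\Gamma(g,\varphi)$.

By Lemma A.1, for large $n$, the sequence $\sigma$ followed by an enumeration of $\Gamma(g,\varphi,f_n)$ is a $k$-presentation of $f_n$ with at most $k$ violations of $g$. Lemma 4.2 then gives, for large $n$,
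$$g\setminus f_n\not\subseteq\mathrm V(\sigma),\qquad\text{and no bag in $\Gamma(g,f_n)$ meets }g\setminus f_n.\tag{1}$$

Each bag of $Q$ lies in $\Gamma(g,f_n)$ for large $n$, so it avoids $g\setminus\varphi$. Hence $g\setminus\varphi\subseteq\mathrm V(\sigma)$. By (1), the set $(g\cap\varphi)\setminus f_n$ is nonempty for large $n$. Its points exceed $n$, so $g\cap\varphi$ is infinite.

Take the first bag of $Q$. Its $\varphi$-negatives lie outside $g$. Replace its $\varphi$-positives by equally many points of $g\cap\varphi$. The new bag is valid for $\varphi$, and $g$ and all $f_n$ with $n$ large agree with $\varphi$ on it. By (I) and Lemma C.1(a), $g$ and these $f_n$ form a chain. By (1), $f_n\subsetneq g$ for large $n$, and hence $\varphi\subseteq g$.

If $|S|=1$, Lemma C.1(b) gives $|g\setminus\varphi|\le kr$. But (II) gives $|T_g\setminus\varphi|=|T_g\setminus f_n|\ge kr+1$ for large $n$, a contradiction.

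If $|S|\ge2$, choose $s\in S$ with $s<s':=\max S$. For large $n$, the $f_n$ form a chain of proper subsets of $\varphi$ with union $\varphi$. This chain has no largest member, so each $g\setminus f_n$ is infinite. Also $|f_n|\ge s$ for large $n$, and $g$ has at least $r-s'$ negatives because it has a valid bag. Take $s$ points of $f_n$, then $s'-s$ points of $g\setminus f_n$, and $r-s'$ points outside $g$. This bag lies in $\Gamma(g,f_n)$ and meets $g\setminus f_n$, contradicting (1). □
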